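# Invariant DAG Searching at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal graph shared by several domains supports stable prediction, but it has to be found from finitely many samples. The guarantee for iDAG states that the invariant Directed Acyclic Graph (DAG) minimizes a reconstruction loss once the total sample size exceeds $Q_1+Q_2\ln(d/\delta)$. We determine the optimal form of such a guarantee for well-conditioned linear Gaussian models on arbitrary DAGs, with unknown noise variances that change across domains. Suppose that every edge has weight at least $\beta$ and joins two nodes whose variance profiles differ by at least $\gamma$. With $E$ domains of $n\ge4$ samples each, the sample complexity of exact recovery is
$$
En\;\asymp\;\frac{\ln(d/\delta)}{\beta^2\gamma^2\min\{1,n\gamma^2\}} .
$$
The upper bound is attained by the global minimizer of an explicit score, and the lower bound holds for every estimator. Their ratio depends only on the conditioning, with no loss in the degree of the graph or the number of domains. The proof rests on a dimension-free quadratic growth inequality over all acyclic matrices.

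## 1. Introduction

Domain Generalization (DG) asks for predictors that remain accurate outside the training domains. Effects of the label can predict it well during training and then become unreliable when the domain changes. Huang, Wang, Zhao and Zheng [9] therefore proposed iDAG, which searches for one DAG over the features and the label that explains all domains. Their main result, Theorem 2, says that the invariant DAG has a smaller empirical loss than every other acyclic candidate, with probability $1-\delta$, whenever
$$
En>Q_1+Q_2\ln(d/\delta). \tag{1}
$$

This statement leaves three questions open. It concerns a particular arrangement of invariant, spurious and private features around the label, so general graphs remain to be treated. It is a sufficient condition, so the unavoidable cost of weak edges and similar domains is unknown. Finally, it involves $E$ and $n$ through their product, although every new domain brings its own unknown noise variances.

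We answer these questions for linear Gaussian models with shared weights. Our score averages the logarithm of the held-out reconstruction error over the domains.

- **Identification with a margin.** If the variance profiles differ along edges, the population score grows quadratically away from the invariant DAG. The constant is independent of dimension, depth and degree (Theorem 1).
- **Recovery without a degree factor.** At the sample size in the abstract, the invariant DAG is the unique minimizer of the empirical score. Each incorrect edge costs a fixed amount (Theorem 2).
- **Optimality.** No estimator improves this sample size by more than a constant factor (Theorem 3). In particular, the product $En$ governs recovery only when $n\gtrsim\gamma^{-2}$. Below that point the relevant quantity is $En^2$.

We are not aware of earlier matching bounds in all of $E,n,d,\delta,\beta,\gamma$ for this problem. Our loss differs from that of [9], and Section 3.1 shows why it has to. The results concern sample size, and we do not claim a polynomial-time search.

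## 2. Related Works

**Invariance across Domains.** Invariant prediction [15] and environment invariant least squares [5] select the causes of one response. Changes in the noise were used to identify whole graphs by Rothenhäusler *et al.* [19] and Ghassami *et al.* [7], and for nonlinear mechanisms by Montagna [13]. Heurtebise *et al.* [8] prove identifiability from an edgewise diversity condition when the data consist of paired, correlated views. Rathod *et al.* [18] give finite-sample guarantees for covariance-based identification and a local minimax bound on the cost of heavy tails. Our subject is exact recovery in high dimension, with any number of unpaired and possibly tiny domains.

**Sample Complexity of DAG Learning.** Penalized scores are analyzed in [23, 1]. For one domain with equal noise variances and in-degree $q$, Gao, Tai and Aragam [6] obtain the optimal order $q\ln(d/q)$ when edge strength and conditioning are fixed. Daskalakis, Kandiros and Yao [4] track the edge strength, with upper and lower bounds that differ by a factor of up to $q$. Shin *et al.* [21] use held-out scores to reach $(q\beta^{-2}+\beta^{-4})\ln d$ in polynomial time under bounded conditioning. These rates rely on comparing the noise levels of different nodes. Our model leaves those levels free within constant bounds, so the classes are different.

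**Source Separation.** On acyclic matrices, our population score is the likelihood criterion of Pham and Cardoso [16] for nonstationary Gaussian sources. Bi *et al.* [2] give minimax rates for that problem with unrestricted mixing. There all profiles must be distinct and the sample size is at least linear in $d$. Here only adjacent nodes need distinct profiles, and the dependence on $d$ is logarithmic.

## 3. Notation and Preliminary

There are $d\ge2$ variables, including the label, and $E\ge2$ domains. Each domain supplies $n$ samples, all samples are independent, and $N=En$. We write $\operatorname{av}_e=E^{-1}\sum_{e=1}^E$, and $\|u\|_E^2=\operatorname{av}_e u_e^2$ for $u\in\mathbb R^E$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $A_j$ is row $j$ of $A$.

### 3.1. Domains with Shifting Noise

**Data-generating process.** In domain $e$,
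$$
x=Ax+\varepsilon,\qquad \varepsilon\sim\mathcal N\big(0,\operatorname{diag}(\sigma^2_{1,e},\dots,\sigma^2_{d,e})\big). \tag{2}
$$
The invariant DAG $\mathcal G$ has an edge $l\to j$ exactly when $A_{jl}\neq0$. Both $A$ and the variances are unknown. When the process of [9] is linear and Gaussian with shared coefficients, it is the case $z_y\to y\to z_s$ with isolated private features $z_r$.

**Why the loss must change.** Pooled squared error is sensitive to noise levels [11]. For example, let $x_2=x_1/2+\varepsilon_2$ in two domains, where $x_1$ has variances $1$ and $3$, and $\varepsilon_2$ has variance $1/2$ in both. The best pooled squared error is $5/2$ for the true edge and $2$ for the reversed edge. This model belongs to the class defined next, so squared error is inconsistent on that class.

## 4. Method

We first quantify identification in the population (Section 4.1). We then give the empirical search (Section 4.2) and the resulting predictor (Section 4.3).

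### 4.1. A Margin for the Invariant DAG

The *profile* of node $j$ is the vector $v_j\in\mathbb R^E$ with entries $v_{j,e}=\sigma^2_{j,e}/\operatorname{av}_{e'}\sigma^2_{j,e'}$.

**Definition 1.** *For $\beta,\gamma\in(0,1/2]$ and $\kappa\ge4$, the class $\mathcal M(\beta,\gamma,\kappa)$ consists of the models (2) satisfying:*

- *(A1) $\|I-A\|\le\kappa$, $\|(I-A)^{-1}\|\le\kappa$, and $\kappa^{-1}\le\sigma^2_{j,e}\le\kappa$ for all $j,e$.*
- *(A2) $|A_{jl}|\ge\beta$ for every edge $l\to j$.*
- *(A3) $\|v_j-v_l\|_E\ge\gamma$ for every edge $l\to j$.*

Faithfulness is not assumed. By (A1) and (A2), all in-degrees and out-degrees are at most
$$
k=\kappa^2/\beta^2 .
$$
Stars show that degrees of order $\beta^{-2}$ occur. An extra degree factor in the sample size would therefore change the exponent of $\beta$.

For an acyclic matrix $A'$, define
$$
\mathcal L(A')=\sum_{j=1}^d\operatorname{av}_e\ln\operatorname{Var}_e(x_j-A'_jx).
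$$

**Theorem 1.** *Under (A1) and (A3), every acyclic $A'$ satisfies*
$$
\mathcal L(A')-\mathcal L(A)\ \ge\ c\,\gamma^2\sum_{j=1}^d\min\{1,\|A'_j-A_j\|^2\},
$$
*where $c>0$ depends only on $\kappa$.*

Appendix B contains the proof. The competitor $A'$ may be dense or ill-conditioned, and it may join nodes with equal profiles. The bound adds over the rows, which lets us pay for the number of competing graphs one incorrect edge at a time.

### 4.2. Searching the DAG from Finite Samples

Let $n\ge4$. Split each domain into $n_1=\lfloor n/4\rfloor$ fitting samples and $n_2=n-n_1\ge3$ scoring samples. For a DAG $\mathcal G'$, obtain $\hat A(\mathcal G')$ by regressing each node on its parents, using least squares without intercept on the pooled fitting samples. With scoring samples $x^{e,i}$, set
$$
\hat{\mathcal L}(\mathcal G')=\sum_{j=1}^d\operatorname{av}_e\ln\Big(\frac1{n_2}\sum_{i=1}^{n_2}\big(x^{e,i}_j-\hat A_j(\mathcal G')x^{e,i}\big)^2\Big)+\lambda|\mathcal G'|, \tag{3}
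$$
where $|\mathcal G'|$ counts edges. Call $\mathcal G'$ *admissible* if its in-degrees are at most $k$ and $\|I-\hat A(\mathcal G')\|\le2\kappa$. The estimator minimizes (3) over admissible DAGs. We write $\mathcal G'\triangle\mathcal G$ for the symmetric difference of the directed edge sets.

**Theorem 2.** *There are $c_0,C_0>0$, depending only on $\kappa$, with the following property. Let $n\ge4$, $0<\delta\le1/2$, $\lambda=c_0\beta^2\gamma^2$, and*
$$
En\ \ge\ C_0\,\frac{\ln(d/\delta)}{\beta^2\gamma^2\min\{1,n\gamma^2\}} . \tag{4}
$$
*For every model in $\mathcal M(\beta,\gamma,\kappa)$, with probability at least $1-\delta$, the graph $\mathcal G$ is admissible and*
$$
\hat{\mathcal L}(\mathcal G')-\hat{\mathcal L}(\mathcal G)\ \ge\ \tfrac\lambda2\,|\mathcal G'\triangle\mathcal G|\qquad\text{for all admissible }\mathcal G'. \tag{5}
$$
*If $En\ge C_0\beta^{-2}\gamma^{-4}\ln(d/\delta)$, then (5) holds for all DAGs of in-degree at most $k$, without the norm constraint.*

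Appendix C contains the proof. Under (4), the estimation error in a single node score can be much larger than the margin $\beta^2\gamma^2$. We therefore bound differences of scores and use two cancellations. Regressions on similar parent sets share most of their fitting error. In addition, the leading scoring errors of all nodes combine into one likelihood ratio, whose fluctuations are controlled by the population gap itself.

### 4.3. Prediction in an Unseen Domain

Let $y$ be the label node, $\mathrm{Pa}_y$ its parent set, and $\hat A_y$ its fitted row in the selected DAG.

**Corollary 1.** *Under (4), with probability at least $1-\delta$,*
$$
\mathbb E(x_y-\hat A_yx)^2-\mathbb E(x_y-A_yx)^2\ \le\ CK\,\frac{|\mathrm{Pa}_y|+\ln(d/\delta)}{En}
$$
*in every test domain in which $x_y-A_yx$ is square integrable and orthogonal to the parents, and the second-moment matrix of the parents has norm at most $K$. The constant $C$ depends only on $\kappa$.*

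The mechanisms of the other nodes may change arbitrarily within these conditions.

## 5. Optimality

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $0<\delta\le1/10$. If*
$$
En\ \le\ c\,\frac{\ln(d/\delta)}{\beta^2\gamma^2\min\{1,n\gamma^2\}},
$$
*then every estimator of $\mathcal G$ errs with probability greater than $\delta$ on some model in $\mathcal M(\beta,\gamma,\kappa)$. This holds even if the skeleton is a known matching.*

Appendix D contains the proof.

**Effect of the degree.** For fixed $\kappa$, recovering an arbitrary graph in the class takes the same order of samples as orienting known disjoint edges.

**Effect of the number of domains.** For $n\ge4$, solving (4) for $N$ gives
$$
N\ \asymp\ \frac{\ln(d/\delta)}{\beta^2\gamma^2}+\frac{\sqrt{E\ln(d/\delta)}}{\beta\gamma^2}.
$$
At fixed $\gamma$, the data can be spread over about $\beta^{-2}\ln(d/\delta)$ domains at constant cost. Beyond that, the unknown variances raise the sample complexity, as incidental parameters in the sense of Neyman and Scott [14]. A threshold on $En$ alone, as in (1), must be at least of order $\beta^{-2}\gamma^{-4}\ln(d/\delta)$ to hold on this class for all $E$ and $n\ge4$. It is then too large by a factor $\gamma^{-2}$ when domains are few.

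## 6. Conclusion

We have found the minimax sample complexity of invariant DAG recovery in $\mathcal M(\beta,\gamma,\kappa)$ for $n\ge4$, up to constants depending on $\kappa$, and shown that a reconstruction score attains it. The upper bound does not cover $n\le3$, non-Gaussian noise, or mechanisms that are nonlinear or change between training domains. Whether the same rate can be reached in polynomial time remains open.

# Appendix

## A. Preliminary Setting

Constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $\kappa$.

**Normalization.** In Appendices B and C we divide $x_j$ by $(\operatorname{av}_e\sigma^2_{j,e})^{1/2}$. Graphs and score differences are unchanged. Weights and operator norms change by a factor of at most $\kappa$. The noise covariance becomes $V_e=\operatorname{diag}(v_{1,e},\dots,v_{d,e})$, with
$$
\operatorname{av}_eV_e=I,\qquad \kappa^{-2}I\preceq V_e\preceq\kappa^2I .
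$$
Put $B=(I-A)^{-1}$, and let $\iota_j$ be the $j$-th coordinate vector.

We identify a residual $r^\top\varepsilon$ with the vector $r$. Write $c_e(r)=r^\top V_er$. For $r\ne0$, put $f(r)=\operatorname{av}_e\ln c_e(r)$ and
$$
D(r)=\min_{u\in\mathbb R^E}\sum_l\frac{r_l^2}{\|r\|^2}\|v_l-u\|_E^2=\frac12\sum_{l,l'}\frac{r_l^2r_{l'}^2}{\|r\|^4}\|v_l-v_{l'}\|_E^2. \tag{6}
$$
The minimum is attained at $u_e=c_e(r)/\|r\|^2$.

**Cited inequalities.**

- **(Q)** [20] Let $z$ be standard Gaussian, $H$ symmetric and $t\ge1$. With probability at least $1-e^{-t}$, we have $|z^\top Hz-\operatorname{tr}H|\lesssim\|H\|_F\sqrt t+\|H\|t$. For $H\succeq0$ this gives $z^\top Hz\lesssim\operatorname{tr}H+\|H\|t$.
- **(T)** [22, Theorem 1.5] Let a $d\times d$ matrix $Z$ have independent $\mathcal N(0,\sigma^2)$ entries on a fixed set with at most $k$ positions per row and column, and zeros elsewhere. Then $\mathbb P(\|Z\|\ge u)\le2d\exp(-u^2/(2k\sigma^2))$.
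- **(M)** [12] Ordered singular values satisfy $\sum_i(s_i(X)-s_i(Y))^2\le\|X-Y\|_F^2$.

## B. Proof of Theorem 1

If an invertible matrix $Z$ is triangular in some ordering of the nodes, so is its inverse. Hence
$$
Z_{jl}(Z^{-1})_{lj}=\mathbf 1\{j=l\}. \tag{7}
$$
This is the familiar fact that a triangular matrix has the identity as its relative gain array [3]. In particular, $Z^{-1}VZ$ has the same diagonal as $V$ whenever $V$ is diagonal.

**Lemma 1.** *Number the nodes arbitrarily. Let $W$ have positive diagonal, the same off-diagonal support as $A$, and $\|W\|,\|W^{-1}\|\lesssim1$. Let $O$ be orthogonal and suppose that $T=OW$ is lower triangular with positive diagonal. Then*
$$
\|O-I\|_F^2\lesssim\gamma^{-2}\mathcal S,\qquad\text{where }\mathcal S=\sum_jD(O_j).
$$

*Proof.* **Step 1: matching the profiles.** Split $OV_eO^\top=V'_e+R_e$ into its diagonal and off-diagonal parts, and let $v'_{j,e}$ be the entries of $V'_e$. Row $j$ of $R_e$ has squared norm $\sum_lO_{jl}^2v_{l,e}^2-(v'_{j,e})^2$, so $\operatorname{av}_e\|R_e\|_F^2=\mathcal S$. Take diagonals in
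$$
W^{-1}V_eW=T^{-1}(V'_e+R_e)T.
$$
By (7), $V_e-V'_e$ is the diagonal part of $T^{-1}R_eT$. Thus $\sum_j\|v_j-v'_j\|_E^2\lesssim\mathcal S$. Since $v'_j$ attains the minimum in $D(O_j)$,
$$
\sum_{j,l}O_{jl}^2\|v_l-v_j\|_E^2\lesssim\mathcal S. \tag{8}
$$

**Step 2: the upper triangle.** Let $\operatorname{up}(\cdot)$ denote the strictly upper triangular part. Fix $j$. By (A3), no edge has both ends in $\mathcal N_j=\{l:\|v_l-v_j\|_E<\gamma/2\}$. Let $o$ be the row $O_j$ with its entries in $\mathcal N_j$ set to zero. For $l\in\mathcal N_j$ with $l>j$,
$$
0=T_{jl}=O_{jl}W_{ll}+(oW)_l .
$$
By (7), $W_{ll}\asymp1$. Therefore
$$
\sum_{l>j}O_{jl}^2\lesssim\|o\|^2\le4\gamma^{-2}\sum_lO_{jl}^2\|v_l-v_j\|_E^2 .
$$
Summing over $j$ and using (8) gives $\|\operatorname{up}(O)\|_F^2\lesssim\gamma^{-2}\mathcal S$.

**Step 3: the whole matrix.** Put $R=\operatorname{up}(W^{-1})$. Since $W^{-1}=T^{-1}O$ and $T^{-1}$ is lower triangular, $R=\operatorname{up}(T^{-1}\operatorname{up}(O))$. Hence $\|R\|_F\lesssim\|\operatorname{up}(O)\|_F$.

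The matrix $Z=T(W^{-1}-R)=O-TR$ is lower triangular with positive diagonal entries $T_{jj}/W_{jj}$. Their product is $\det T/\det W=1$, so $\operatorname{tr}Z\ge d$ by the arithmetic–geometric mean inequality. By (7), $\operatorname{tr}(O^\top TR)=\operatorname{tr}(WR)=0$, so $\|Z\|_F^2=d+\|TR\|_F^2$. Consequently
$$
\|Z-I\|_F^2=\|Z\|_F^2-2\operatorname{tr}Z+d\le\|TR\|_F^2 .
$$
Thus $\|O-I\|_F\le2\|TR\|_F$, and Step 2 completes the proof. ∎

*Proof of Theorem 1.* Number the nodes so that $A'$ is strictly lower triangular. Let $r_1^\top,\dots,r_d^\top$ be the rows of $M=(I-A')B$. Then $\det M=1$ and
$$
\Gamma:=\mathcal L(A')-\mathcal L(A)=\sum_j\big(f(r_j)-f(\iota_j)\big).
$$
Put $\pi_l=e^{f(\iota_l)}\asymp1$, $p_l=v_l/\pi_l$ and $P=\operatorname{diag}(\sqrt{\pi_l})$. Let $Y$ have the unit rows $Y_j=a_jr_j^\top P$, where $a_j=1/\|Pr_j\|$. Then
$$
\Gamma=-2\ln\det Y+\sum_jJ_j,\qquad J_j=\operatorname{av}_e\ln\sum_lY_{jl}^2\,p_{l,e}. \tag{9}
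$$
We have $\operatorname{av}_e\ln p_{l,e}=0$, and the logarithm is strongly concave on the range of the $p_{l,e}$. Therefore
$$
J_j\gtrsim\sum_{l,l'}Y_{jl}^2Y_{jl'}^2\|p_l-p_{l'}\|_E^2\gtrsim D(Y_j)\asymp D(r_j).
$$
The second inequality holds because $v_l=p_l/\operatorname{av}_ep_{l,e}$ is a Lipschitz function of $p_l$. The last comparison follows from the double sum in (6).

Let $W=P^{-1}(I-A)$, and take $O$ as in Lemma 1 from its QL factorization. Since $YW=\operatorname{diag}(a_j)(I-A')$, the matrix $YO^\top=(YW)(OW)^{-1}$ is lower triangular. Its rows are unit vectors and its diagonal entries $z_j$ lie in $(0,1]$. Hence
$$
\|Y-O\|_F^2=2\sum_j(1-z_j)\le-2\sum_j\ln z_j=-2\ln\det Y.
$$
All terms of (9) are thus nonnegative. In particular,
$$
\sum_jD(r_j)\lesssim\Gamma. \tag{10}
$$
The first formula in (6) gives $D(O_j)\le2D(Y_j)+C\|Y_j-O_j\|^2$. Lemma 1 now yields $\|Y-I\|_F^2\lesssim\gamma^{-2}\Gamma$.

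Finally, put $\zeta_j=\|Y_j-\iota_j^\top\|$. Multiplying $Y_j-\iota_j^\top$ by $W$ gives
$$
\|a_j(I-A')_j-\pi_j^{-1/2}(I-A)_j\|\lesssim\zeta_j .
$$
Coordinate $j$ shows that $|a_j-\pi_j^{-1/2}|\lesssim\zeta_j$, and hence $a_j\|A'_j-A_j\|\lesssim\zeta_j$. It also shows that $\zeta_j\gtrsim1$ or $a_j\gtrsim1$. In both cases $\min\{1,\|A'_j-A_j\|^2\}\lesssim\zeta_j^2$. Summing over $j$ proves the theorem. ∎

## C. Proof of Theorem 2

Put
$$
\ell=\ln(d/\delta),\qquad \mu=\min\{1,n\gamma^2\},\qquad \theta^2=k\ell/N .
$$
By (4), $\theta^2\le\kappa^2\gamma^2/C_0$, so $\theta/\gamma$ is as small as we need. No hidden constant below depends on $C_0$. Note that $n_1\asymp n_2\asymp n$.

We group candidates by their distance from the truth, as in support recovery [24]. For a node $j$ with true parent set $S$ and a candidate set $S'\ne S$ of size at most $k$, the distance is $m=|S\triangle S'|$. For a graph it is $m=|\mathcal G'\triangle\mathcal G|$. For statements about the true graph alone we use $m=1$.

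An estimate holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-10m\ell}$, apart from failures of earlier estimates. There are at most $d^{2m}$ objects of each kind at distance $m$, and
$$
\sum_{m\ge1}d^{2m}e^{-10m\ell}\le\delta/1000 .
$$
We use fewer than $100$ families of estimates, so they all hold together with probability at least $1-\delta$.

### C.1. The Fitting Samples

Fix $j,S,S'$, write $\iota=\iota_j$, and put $\tau^2=m\ell/N\le2\theta^2$. Let $b_l^\top$ be the rows of $B$, so that $x_l=b_l^\top\varepsilon$. For a set $F$ of nodes let $U_F=\operatorname{span}\{b_l:l\in F\}$, and put $U=U_{S\cup S'\cup\{j\}}$. The structural equation of node $j$ gives $\iota\in U$, and acyclicity gives $\iota\perp U_S$.

Let $\Xi$ be the second-moment matrix of $\varepsilon$ over the pooled fitting samples, so that $\mathbb E\,\Xi=I$. For a subspace $H$, let $P_H$ be the Euclidean projection and $\Pi_H$ the projection orthogonal with respect to $\Xi$. Apply (Q) on a $1/4$-net of the unit sphere of $U$, which can be chosen with at most $9^{2k+1}$ points. W.h.p.,
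$$
\|P_U(\Xi-I)P_U\|\lesssim\theta. \tag{11}
$$
The same holds for $S'=S$. The quadratic form $\Xi$ then lies between $I/2$ and $2I$ on $U$, and
$$
\|\Pi_Hu\|\le2\|P_H\Xi u\|\qquad(H\subset U,\ u\in U). \tag{12}
$$

Define $g,\Delta,\eta$ through the three residuals
$$
\iota+g=(I-\Pi_{U_S})b_j,\qquad r=\iota+\Delta=(I-P_{U_{S'}})b_j,\qquad \hat r=r+g+\eta=(I-\Pi_{U_{S'}})b_j .
$$
They belong to the fitted regression on $S$, the pooled population regression on $S'$, and the fitted regression on $S'$. Each has norm $\lesssim1$. Each equals $B^\top w$ for some $w$ with $w_j=1$, so each also has norm $\gtrsim1$. Put
$$
\rho=\theta\|\Delta\|+\tau .
$$

**Lemma 2.** *W.h.p., $\|g\|\lesssim\theta$, $\|\eta\|\lesssim\rho$, and*
$$
|f(\hat r)-f(\iota+g)-f(r)+f(\iota)|\lesssim\sqrt{D(r)}\,\rho+\rho^2 .
$$

*Proof.* Since $g=-\Pi_{U_S}\iota$ and $\iota\perp U_S$, the first bound follows from (11) and (12).

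**Conditioning.** Let $\mathcal F$ be generated by all noise coordinates other than $j$ in the fitting samples, and put $U^\circ=U\cap\iota^\perp$. The restriction of the form $\Xi$ to $U^\circ$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $P_{U^\circ}\Xi\iota$ is centered Gaussian with covariance at most $CN^{-1}P_{U^\circ}\Xi P_{U^\circ}$. We apply (Q) conditionally, on the $\mathcal F$-measurable event that $\Xi$ lies between $I/2$ and $2I$ on $U^\circ$. On that event,
$$
P_{U^\circ}\Xi\iota\ \text{ and }\ g\ \text{ are conditionally centered Gaussian with covariance }\preceq CI/N. \tag{13}
$$

**The bound on $\eta$.** Let $\Pi_0=\Pi_{U_{S\cap S'}}$, $g_0=-\Pi_0\iota$ and $H=(I-\Pi_0)U^\circ$. Thus $H$ consists of the vectors of $U^\circ$ that are $\Xi$-orthogonal to $U_{S\cap S'}$. It is $\mathcal F$-measurable and has dimension $m$. By (13) and (Q), w.h.p. $\|P_H\Xi\iota\|\lesssim\tau$. Since $g-g_0=-\Pi_{U_S\cap H}\iota$, we get $\|g-g_0\|\lesssim\tau$.

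Since $r+g_0\in b_j+U_{S'}$,
$$
\eta=g_0-g-\Pi_{U_{S'}}(r+g_0).
$$
Every $u\in U_{S'}$ is orthogonal to $r$, that is,
$$
u^\top\iota=-u^\top\Delta. \tag{14}
$$
For such a unit vector $u$, put $u^\circ=u-(u^\top\iota)\iota$. Then
$$
u^\top\Xi(r+g_0)=u^\top(\Xi-I)\Delta+(u^\top\iota)\,\iota^\top(\Xi-I)(\iota+g_0)+\big((I-\Pi_0)u^\circ\big)^\top\Xi\iota .
$$
The first two terms are $O(\theta\|\Delta\|)$ by (11) and (14), and the third is $O(\tau)$. By (12), $\|\eta\|\lesssim\rho$.

**Cross terms.** Let $H'=H+\operatorname{span}\{\iota,r\}$ and $q_e=V_er-c_e(r)r/\|r\|^2$. Then $\dim H'\le m+2$ and $\operatorname{av}_e\|q_e\|^2=\|r\|^2D(r)$. Three applications of (13) and (Q) give, w.h.p.,
$$
|\Delta^\top g|\lesssim\|\Delta\|\tau,\qquad \operatorname{av}_e(q_e^\top g)^2\lesssim D(r)\tau^2,\qquad \operatorname{av}_e\|P_{H'}V_eg\|^2\lesssim\tau^2. \tag{15}
$$
As $g+\eta=\hat r-r\in U_{S'}$ is orthogonal to $r$,
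$$
\operatorname{av}_e|r^\top V_e(g+\eta)|=\operatorname{av}_e|q_e^\top(g+\eta)|\lesssim\sqrt{D(r)}\,\rho. \tag{16}
$$

Expand $\Delta$ in the vectors $b_l$, $l\in S\cup S'$, and let $u$ be the part indexed by $S'\setminus S$. By (A1), $\|u\|\lesssim\|\Delta\|$. Since $\iota\perp U_S$, equation (14) gives
$$
|\iota^\top\Delta|=|\iota^\top u|\lesssim\|\Delta\|^2. \tag{17}
$$
Equation (14) also gives $\iota^\top\eta=-\Delta^\top(g+\eta)$. Hence $a=\iota^\top\hat r-1$ satisfies $|a|\lesssim\|\Delta\|^2+\|\Delta\|\rho$. In particular, $\theta|a|\lesssim\rho$ and $\theta^2|a|\lesssim\rho^2$.

The vector $\hat r-(1+a)(\iota+g)$ lies in $U^\circ$ and is $\Xi$-orthogonal to $U_{S\cap S'}$, so it lies in $H$. It follows that $\eta-ag\in H'$. By (15),
$$
\operatorname{av}_e|g^\top V_e\eta|\lesssim|a|\theta^2+\tau\|\eta-ag\|\lesssim\rho^2. \tag{18}
$$

**The bound on $f$.** By (16), (18) and $c_e(\eta)\lesssim\rho^2$,
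$$
\operatorname{av}_e|c_e(\hat r)-c_e(r)-c_e(g)|\lesssim\sqrt{D(r)}\,\rho+\rho^2 .
$$
Also $c_e(\iota+g)=c_e(\iota)+c_e(g)$, and (17) gives $|c_e(r)-c_e(\iota)|\lesssim\|\Delta\|^2$. Since $c_e(\hat r),c_e(r),c_e(\iota)\asymp1$, the quantity to be bounded is at most
$$
C\big(\sqrt{D(r)}\,\rho+\rho^2\big)+\operatorname{av}_e\Big|\ln\Big(1+\frac{c_e(g)}{c_e(r)}\Big)-\ln\Big(1+\frac{c_e(g)}{c_e(\iota)}\Big)\Big| .
$$
The last term is $\lesssim\theta^2\|\Delta\|^2\le\rho^2$. ∎

**Lemma 3.** *W.h.p., $\|\hat A(\mathcal G)-A\|\lesssim\theta$. In particular, $\mathcal G$ is admissible.*

*Proof.* Reveal the fitting noise node by node in a topological order of $\mathcal G$. At node $j$, the event that $\Xi\succeq I/2$ on $U_S$ is determined by the past. On this event, row $j$ of $\hat A(\mathcal G)-A$ is conditionally centered Gaussian, supported on $S$, with covariance at most $(C/N)I_S$. Off this event, replace the row by zero. Under (11) no row is replaced.

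Draw a conditionally independent centered Gaussian row whose covariance completes that of row $j$ to $(C/N)I_S$. Adding and subtracting these auxiliary rows gives two matrices $Z^+$ and $Z^-$. In each of them, row $j$ has conditional law $\mathcal N(0,(C/N)I_S)$ whatever the past. Each therefore has independent $\mathcal N(0,C/N)$ entries on the edges of $\mathcal G$. By (T), w.h.p. $\|Z^\pm\|\lesssim\theta$. Their average is $\hat A(\mathcal G)-A$.

In the original coordinates, $\|I-\hat A(\mathcal G)\|\le\kappa+C\theta\le2\kappa$. ∎

### C.2. The Scoring Samples

The vectors $z_{e,i}=V_e^{-1/2}\varepsilon^{e,i}$ from the scoring samples are independent standard Gaussians. For $w\ne0$ put
$$
P_e(w)=\frac{V_e^{1/2}ww^\top V_e^{1/2}}{c_e(w)},\qquad \chi_e(w)=\frac1{n_2}\sum_iz_{e,i}^\top P_e(w)z_{e,i}.
$$
Let $\omega(t)=t-1-\ln t$. A node with residual $w$ contributes $f(w)+\Lambda(w)-\Omega(w)$ to (3), where
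$$
\Lambda(w)=\operatorname{av}_e\chi_e(w)-1,\qquad \Omega(w)=\operatorname{av}_e\omega(\chi_e(w)).
$$

**Lemma 4.** *W.h.p.,*
$$
|\Lambda(r)-\Lambda(\iota)|\lesssim\|\Delta\|\tau,\qquad |\Lambda(\hat r)-\Lambda(\iota+g)-\Lambda(r)+\Lambda(\iota)|\lesssim\rho\tau,
$$
$$
\Omega(\hat r)-\Omega(\iota+g)\lesssim\|\Delta\|\tau/\sqrt n+\tau^2 .
$$

*Proof.* Condition on fitting samples for which Lemma 2 holds. On $\{\|w\|\ge c\}$, the map $P_e$ is Lipschitz and has bounded second derivative in Frobenius norm. Thus $\|P_e(r)-P_e(\iota)\|_F\lesssim\|\Delta\|$ and $\|P_e(\hat r)-P_e(r+g)\|_F\lesssim\rho$. Moreover,
$$
\|P_e(r+g)-P_e(\iota+g)-P_e(r)+P_e(\iota)\|_F\lesssim\|\Delta\|\|g\|\lesssim\rho .
$$
Here we use the second derivative if $\|\Delta\|\le1/2$, and the Lipschitz bound otherwise. All these differences have trace zero, so (Q) proves both bounds on $\Lambda$.

For $\Omega$, let $\phi_e$ be the angle between $V_e^{1/2}\hat r$ and $V_e^{1/2}(\iota+g)$. Then $\phi_e\lesssim\|\Delta+\eta\|\lesssim\phi:=\|\Delta\|+\tau$. Put $F(w)=n_2\,\omega(\|w\|^2/n_2)$ on $\mathbb R^{n_2}$. We have
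$$
En_2\big(\Omega(\hat r)-\Omega(\iota+g)\big)=\sum_eY_e,
$$
where the $Y_e$ are independent and $Y_e$ has the law of $F(w_{\phi_e})-F(w_0)$. Here $w_s=w\cos s+w'\sin s$, with $w,w'$ independent standard Gaussians. The pair $(w_0,w_{\phi_e})$ is exchangeable, so $Y_e$ is symmetric.

We need two bounds that are uniform in $n_2\ge3$. First,
$$
\|\nabla F(w)\|=2\,\frac{\big|\|w\|^2-n_2\big|}{\sqrt{n_2}}\cdot\frac{\sqrt{n_2}}{\|w\|}
$$
is bounded in $L^{5/2}$, because the first fraction is bounded in every $L^p$ and the second in $L^{11/4}$. The derivative $\partial_sw_s$ is standard Gaussian and independent of $w_s$. Integrating along $s$, as in the Maurey–Pisier argument [17], gives $\|Y_e\|_{L^{5/2}}\lesssim\phi$.

Second, direct integration against the $\chi^2$ density and Stirling's formula give
$$
\mathbb E\,e^{F(w)/4}=\frac{n_2^{n_2/4}\exp(-n_2/4)\,\mathrm{Gamma}(n_2/4)}{\mathrm{Gamma}(n_2/2)}\lesssim1 .
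$$
As $F\ge0$, it follows that $\mathbb E\,e^{|Y_e|/4}\lesssim1$.

For $0\le a\le1/20$, symmetry and Hölder's inequality now give
$$
\mathbb E\,e^{aY_e}=\mathbb E\cosh(aY_e)\le1+a^2\,\mathbb E\big[Y_e^2e^{a|Y_e|}\big]\le e^{Ca^2\phi^2}.
$$
By Chernoff's bound, w.h.p. $\sum_eY_e\lesssim\phi\sqrt{Em\ell}+m\ell$. Dividing by $En_2$ proves the claim. ∎

### C.3. Combining the Nodes

Fix a DAG $\mathcal G'\ne\mathcal G$ of in-degree at most $k$, and now let $m=|\mathcal G'\triangle\mathcal G|$. A subscript $j$ marks the objects of Section C.1 for node $j$. At a node whose parents are unchanged, $\Delta_j,\eta_j,\tau_j,\rho_j$ are zero. Thus $\sum_j\tau_j^2=m\ell/N$.

Let $A'$ contain the pooled population regression weights on $\mathcal G'$. It is acyclic, and $M=(I-A')B$ has rows $r_j^\top$. Put $\Gamma=\mathcal L(A')-\mathcal L(A)$. Since $\|A'_j-A_j\|\asymp\|\Delta_j\|\lesssim1$, Theorem 1 and (10) give
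$$
\gamma^2\sum_j\|\Delta_j\|^2+\sum_jD(r_j)\lesssim\Gamma,\qquad\text{and hence}\qquad\sum_j\rho_j^2\lesssim\frac{\theta^2}{\gamma^2}\Gamma+\frac{m\ell}N. \tag{19}
$$

**Lemma 5.** *Let $\Phi=\Gamma+\sum_j(\Lambda(r_j)-\Lambda(\iota_j))$. W.h.p., if $\mathcal G'$ is admissible, then $\Phi\ge c\Gamma-C\sum_j\rho_j^2$.*

*Proof.* Let $K_e=\sum_jP_e(r_j)$, with eigenvalues $\nu_{e,l}>0$. These matrices are deterministic. Since $\det M=1$ and $\operatorname{tr}K_e=d$,
$$
\Gamma=-\operatorname{av}_e\ln\det K_e=\operatorname{av}_e\sum_l\omega(\nu_{e,l}).
$$
Since $\sum_jP_e(\iota_j)=I$,
$$
En_2\Phi=\sum_{e,i}\big(z_{e,i}^\top(K_e-I)z_{e,i}-\ln\det K_e\big).
$$
With $\psi(t)=\ln\frac{1+t}{2\sqrt t}$, a Gaussian integral gives
$$
\mathbb E\exp(-En_2\Phi/4)=\exp\Big(-\frac{n_2}2\sum_{e,l}\psi(\nu_{e,l})\Big).
$$
By Markov's inequality, w.h.p.
$$
\Phi\ge2\operatorname{av}_e\sum_l\psi(\nu_{e,l})-Cm\ell/N. \tag{20}
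$$

Suppose that $\mathcal G'$ is admissible. The matrix with rows $(r_j+\eta_j)^\top=(\hat r_j-g_j)^\top$ is
$$
(I-\hat A(\mathcal G'))B-(A-\hat A(\mathcal G))B,
$$
which has norm $\lesssim1$ by Lemma 3. The numbers $\sqrt{\nu_{e,l}}$ are the singular values of $\operatorname{diag}(c_e(r_j))^{-1/2}MV_e^{1/2}$. By (M), there is a constant $C_1$ such that, for every $e$,
$$
\sum_l(\sqrt{\nu_{e,l}}-C_1)_+^2\lesssim\sum_j\|\eta_j\|^2\lesssim\sum_j\rho_j^2 .
$$
Comparing the behavior at $0$, $1$ and $\infty$ shows that $\omega(t)\lesssim\psi(t)+(\sqrt t-C_1)_+^2$ for all $t>0$. Hence
$$
\Gamma\lesssim\operatorname{av}_e\sum_l\psi(\nu_{e,l})+\sum_j\rho_j^2 .
$$
Combine this with (20) and $m\ell/N\le\sum_j\rho_j^2$. ∎

*Proof of Theorem 2.* Lemma 3 shows that $\mathcal G$ is admissible. Suppose that $\mathcal G'$ has $m_+$ extra edges and $m_-$ missing edges, so that $m=m_++m_-$. By Lemmas 2 and 4,
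$$
\hat{\mathcal L}(\mathcal G')-\hat{\mathcal L}(\mathcal G)\ge\Phi-C\sum_j\Big(\sqrt{D(r_j)}\,\rho_j+\rho_j^2+\frac{\|\Delta_j\|\tau_j}{\sqrt n}\Big)+\lambda(m_+-m_-).
$$
For any $a\in(0,1)$, Young's inequality and (19) bound the sum by a constant times
$$
a\Gamma+\frac1a\Big(\frac{\theta^2}{\gamma^2}\Gamma+\frac{m\ell}N+\frac{m\ell}{Nn\gamma^2}\Big).
$$
Let $\mathcal G'$ be admissible and apply Lemma 5. Choose $a$ small, and then $C_0$ large enough to absorb the terms in $\theta^2/\gamma^2$. For some $c_1>0$ depending only on $\kappa$, we obtain
$$
\hat{\mathcal L}(\mathcal G')-\hat{\mathcal L}(\mathcal G)\ge c_1\Gamma-C\frac{m\ell}{N\mu}+\lambda(m_+-m_-). \tag{21}
$$
Each missing edge contributes $\gtrsim\beta^2$ to $\|A'-A\|_F^2$, so (19) gives $\Gamma\gtrsim\beta^2\gamma^2m_-$. Choose $c_0$ so that $c_1\Gamma\ge2\lambda m_-$. The right side of (21) is then at least $m(\lambda-C\ell/(N\mu))$. By (4), this is at least $\lambda m/2$ once $C_0$ is large. This proves (5).

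The norm constraint was used only in Lemma 5. Without it, the first bound of Lemma 4 and (19) give
$$
\Phi\ge\Gamma-C\sum_j\|\Delta_j\|\tau_j\ge\frac\Gamma2-C\frac{m\ell}{N\gamma^2}.
$$
Since $\gamma^2\le\mu$, inequality (21) then holds with $\gamma^2$ in place of $\mu$. This proves the last assertion. ∎

*Proof of Corollary 1.* The selected graph is $\mathcal G$. The conditional Gaussian law in the proof of Lemma 3 and (Q) give, w.h.p., $\|\hat A_y-A_y\|^2\lesssim(|\mathrm{Pa}_y|+\ell)/N$. Undoing the normalization changes only the constant. By orthogonality, the excess risk equals $\mathbb E((\hat A_y-A_y)x)^2\le K\|\hat A_y-A_y\|^2$. ∎

## D. Proof of Theorem 3

Constants in this appendix are absolute, and again $\mu=\min\{1,n\gamma^2\}$. We use a random-sign mixture, a standard device in minimax testing [10].

**Two nodes.** Put $\phi=\arctan(2\beta)\le\pi/4$ and
$$
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0\\2\beta&1\end{pmatrix},\qquad R_\alpha=\begin{pmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{pmatrix}.
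$$
Group the domains in pairs, and give the two domains of a pair opposite signs $s_e\in\{\pm1\}$. If one domain remains, give it $s_e=0$. For $\alpha\in\{0,\phi\}$, let
$$
x=B_0R_\alpha\xi,\qquad\xi\sim\mathcal N(0,I+\gamma s_eJ).
$$
For $\alpha=0$ the graph is $1\to2$, with weight $2\beta$. For $\alpha=\phi$,
$$
x_2=\xi_2/\cos\phi,\qquad x_1=(\sin\phi\cos\phi)\,x_2+(\cos\phi)\,\xi_1,
$$
so the graph is $2\to1$, with weight $2\beta/(1+4\beta^2)\ge\beta$. In both cases the noise variances lie in $[1/4,3]$ and the norms in (A1) are at most $2$. The profiles are $1\pm\gamma s_e$, at distance at least $2\gamma\sqrt{2/3}\ge\gamma$. Every choice of signs thus gives a model in the class.

**One pair of domains.** Apply $B_0^{-1}$ to the data and rotate the samples of the second domain by $\pi/2$. This invertible map produces $2n$ independent samples $z_i$ from $\mathcal N(0,R_\alpha(I+\gamma sJ)R_\alpha^\top)$, with a single sign $s$. Given a prior on $s$, let $p_\alpha$ be their joint density, and let $\mathcal A=\int\sqrt{p_0p_\phi}$.

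If $s=1$ is fixed, the Gaussian affinity formula gives
$$
-\ln\mathcal A=n\ln\frac{1-\gamma^2\cos^2\phi}{1-\gamma^2}\lesssim n\beta^2\gamma^2. \tag{22}
$$

Now let $s$ be uniform and suppose that $n\gamma^2\le1$. Up to a factor independent of $\alpha$, the density $p_\alpha$ equals $\cosh(aT_\alpha)$, where
$$
a=\frac{\gamma}{2(1-\gamma^2)},\qquad T_\alpha=\sum_i(\xi_{i1}^2-\xi_{i2}^2),\qquad\xi_i=R_\alpha^\top z_i .
$$
We have $|\partial_\alpha T_\alpha|=4|\sum_i\xi_{i1}\xi_{i2}|$. Under $p_\alpha$, Gaussian moments give
$$
\|T_\alpha\|_{L^4}\lesssim\sqrt n+n\gamma\lesssim\sqrt n,\qquad\|\partial_\alpha T_\alpha\|_{L^4}\lesssim\sqrt n .
$$
Since $|\tanh t|\le|t|$, the Fisher information satisfies
$$
\mathcal I(\alpha)\le a^4\,\mathbb E\big[T_\alpha^2(\partial_\alpha T_\alpha)^2\big]\lesssim n^2\gamma^4 .
$$
Integrating $\partial_\alpha\sqrt{p_\alpha}$ over $[0,\phi]$ yields
$$
1-\mathcal A=\tfrac12\|\sqrt{p_\phi}-\sqrt{p_0}\|_{L^2}^2\le\tfrac18\phi^2\sup_\alpha\mathcal I(\alpha)\lesssim n^2\beta^2\gamma^4. \tag{23}
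$$
If $n\gamma^2$ is below a small constant, use the uniform prior. Then (23) gives $\mathcal A\ge1/2$ and $-\ln\mathcal A\le2(1-\mathcal A)$. Otherwise use the fixed sign and (22). In either case, $-\ln\mathcal A\lesssim n\beta^2\gamma^2\mu$.

**All domains and nodes.** Draw the signs independently across pairs of domains. Affinities multiply, and a domain with $s_e=0$ has the same law under both orientations. The two orientations therefore have total affinity
$$
\mathcal A_*\ge\exp(-CN\beta^2\gamma^2\mu).
$$
For small $c$, the hypothesis of the theorem gives $\mathcal A_*^2\ge(\delta/d)^{1/10}$. Any two densities satisfy $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$. Under a uniform orientation, the Bayes error $p_*$ is thus at least $\mathcal A_*^2/4$.

Take $q=\lfloor d/2\rfloor\ge d/3$ independent copies of this construction, including their orientations and signs. Add an isolated standard Gaussian node if $d$ is odd. The posterior factorizes over the copies, so any estimator recovers the whole graph with average probability at most
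$$
(1-p_*)^q\le\frac1{1+qp_*}.
$$
Since $d/\delta\ge20$ and $\delta\le1/10$,
$$
qp_*\ge\frac\delta{12}\Big(\frac d\delta\Big)^{9/10}>1.2\,\delta>\frac{\delta}{1-\delta}.
$$
The average error probability therefore exceeds $\delta$, and so does the error probability under some model in the class. ∎
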